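# The Best Two-stage Estimator of a Linear ODE System from a Single Trajectory, and Its Distance from the Cramér–Rao Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Qiu, Xu, Soltanalizadeh and Wu measure the practical identifiability of a linear ordinary differential equation (ODE) by the first-order mean squared error of a two-stage estimator of its system matrix. Their practical identifiability score (PIS) depends on two smoothing matrices, so a large score may reflect the method rather than the system.

We determine how far this score can be lowered. The system is fixed, identifiable and fully observed, the errors are i.i.d. Gaussian, and the number of equally spaced observations tends to infinity. We prove an exact lower bound over all deterministic smoothing matrices that are consistent on noise-free trajectories and nondegenerate at the system. An explicit smoother with one tuning parameter attains it.

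We then compare this optimum with the Cramér–Rao bound. For stable systems of dimension $d\ge2$, both have closed forms in the limit of a long observation window. Their ratio lies strictly between $1$ and $2(d+1)/(d+2)$, and both constants are sharp. For every identifiable system, dimension and window, the ratio is at most an absolute constant. The optimized score therefore measures the asymptotic difficulty of the system itself, with no loss depending on dimension, stiffness or non-normality.

## 1. Background and Introduction

In many experiments, a dynamical system can be observed only once. A basic model for such data is
$$
D\mathbf x(t)=A\mathbf x(t),\quad \mathbf x(0)=\mathbf x_0,\qquad \mathbf y_j=\mathbf x(t_j)+\boldsymbol\epsilon_j,\quad j=1,\dots,n. \tag{1}
$$
Here $D=\mathrm d/\mathrm dt$, and both $A\in M_{d\times d}$ and $\mathbf x_0\in\mathbb R^d$ are unknown. The times are $t_j=(j-1)\Delta$ with $\Delta=T/(n-1)$, and the errors are independent $N(0,\sigma^2I_d)$. We collect the data in a $d\times n$ matrix $Y=X+\boldsymbol\epsilon$. A prime denotes transposition.

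Write $\langle f,g\rangle=\int_0^T fg'\,\mathrm dt$ for the matrix of pairwise inner products of two vector functions. The noise-free trajectory determines $A$ if and only if
$$\Sigma:=\langle\mathbf x,\mathbf x\rangle$$
is nonsingular [1, 2]. We assume this throughout and call such a system *identifiable*. Distinct eigenvalues are not required.

An identifiable system can still be hard to estimate. To quantify this, Qiu et al. [1] considered the two-stage estimators
$$
\hat A=YLY'\,(YSY')^{-1},\qquad S,L\in M_{n\times n}, \tag{2}
$$
and computed the mean square of the part of $\hat A-A$ that is linear in the noise.

**Definition 1.1 (population PIS [1]).** Let
$$
\mathcal L(\boldsymbol\epsilon)=\big\{\boldsymbol\epsilon LX'+XL\boldsymbol\epsilon'-A(\boldsymbol\epsilon SX'+XS\boldsymbol\epsilon')\big\}(XSX')^{-1}.
$$
The score of $(S,L)$ at the system is $W(X|A,S,L)=\sigma^{-2}E\|\mathcal L(\boldsymbol\epsilon)\|_F^2$.

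The sample version of $W$ performed best among the scores compared on noisy data in [1]. Its dependence on $(S,L)$ raises two questions: (a) how small can it be made by a better choice of these matrices, and (b) how much more can be gained by abandoning the form (2)?

Two-stage methods go back at least to Varah [3]. Brunel [4] showed that boundary terms spoil their root-$n$ rate unless a weight vanishing at the endpoints is used; see also [5]. Dattner and Klaassen [6] proved the root-$n$ rate for direct integral estimators and noted that these are not efficient. Methods based on test functions are developed in [7, 8], and Tran and Bortz [9] choose the test functions through a numerical error criterion. Instrumental variable theory improves accuracy by prefiltering with the estimated dynamics [10, 11]. For $d\ge2$ such a filter mixes the coordinates, whereas $S$ and $L$ act on all coordinates alike.

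On the side of efficient estimation, Wang et al. [12] proved asymptotic normality of nonlinear least squares for (1), with a covariance expressed through matrices of order $d^2+d$. Cramér–Rao bounds are known for scalar sums of modes [13], and the Fisher information of a linear system can be obtained from a Lyapunov equation [14]. To our knowledge, these results give neither the optimum within the class (2) nor a bound on its efficiency loss that is uniform over systems.

In this study, we first answer question (a). Put
$$\gamma=\|A\|_F/\sqrt d,$$
and let $K_\gamma$ be the inverse of $\gamma^2-D^2$ with zero boundary values. For consistent, nondegenerate methods (Definition 2.1), the smallest possible limit of $W/\Delta$ is
$$
W_{\rm TS}:=d\,\operatorname{tr}\big(\langle\mathbf x,K_\gamma\mathbf x\rangle^{-1}\big). \tag{3}
$$
It can be attained without knowing $\gamma$. For consistent methods based on the unweighted inner product, as in [1], $W/\Delta$ tends to infinity.

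Secondly, we answer question (b). Write the Cramér–Rao bound for $E\|\hat A-A\|_F^2$ as $\sigma^2\Delta\,(W_{\rm CR}+o(1))$, and let
$$
U=\|A\|_F^2\operatorname{tr}\Sigma^{-1}+d\operatorname{tr}(A'\Sigma^{-1}A).
$$
For stable $A$, in the limit $T\to\infty$, we obtain
$$
W_{\rm CR}=U+|\operatorname{tr}A|\,|\Sigma^{-1}\mathbf x_0|^2,\qquad
W_{\rm TS}=U+\sqrt d\,\|A\|_F\,|\Sigma^{-1}\mathbf x_0|^2. \tag{4}
$$
In this limit, no method in the class is efficient for any stable system with $d\ge2$. The worst-case loss of the best method is exactly the factor $2(d+1)/(d+2)$.

Finally, we prove that $W_{\rm TS}\le800\,W_{\rm CR}$ for every identifiable system and every $T$. We also show that the ratio tends to one, uniformly, as $T\|A\|_F/d^{3/2}\to0$.

All statements take $n\to\infty$ first, with the system, $T$ and $\sigma$ fixed. The longer proofs are in the Supplementary Text.

## 2. The Smallest Score of a Two-stage Method

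For scalar, vector or matrix functions, $(f,g)$ and $\|f\|$ denote the $L^2(0,T)$ inner product and norm, summed over all entries. The space $H_0^1$ consists of the absolutely continuous functions with $Df\in L^2$ and $f(0)=f(T)=0$. On it we put
$$\|f\|_\gamma^2=\|Df\|^2+\gamma^2\|f\|^2 .$$
Since $(f,Df)=0$, this also equals $\|Df+\gamma f\|^2$.

### 2.1. Consistent Two-stage Methods

Let $\mathcal E$ be the space of real exponential polynomials, that is, of coordinates of solutions of linear ODEs with constant coefficients. For $f\in\mathcal E$, let $[f]=(f(t_1),\dots,f(t_n))$.

**Definition 2.1.** A deterministic sequence $(S_n,L_n)$ is *consistent* if there is a bilinear form $s$ on $\mathcal E$ such that
$$
[f]S_n[g]'\to s(f,g),\qquad [f]L_n[g]'\to s(Df,g)\qquad\text{for all }f,g\in\mathcal E .
$$
It is *nondegenerate* at $(A,\mathbf x_0)$ if the matrix $s(\mathbf x,\mathbf x)=(s(x_i,x_j))_{ij}$ is invertible.

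Equivalently, consistency says that $XS_nX'$ converges and $XL_nX'-AXS_nX'\to0$ for every noise-free linear trajectory of any dimension. We require no symmetry, positivity or continuity of $s$. The matrices may even be chosen with knowledge of the true system.

The simple two-stage method of [1], with both matrices multiplied by $\Delta$, has $s(f,g)=(f,g)$. So does the functional method of [1], whenever its smoother recovers noise-free curves and their derivatives in $L^2$. Weighted gradient matching corresponds to $s(f,g)=(f,wg)$. Ordinary least squares on fixed test functions $\phi_m$ corresponds to $s(f,g)=\sum_m(f,\phi_m)(g,\phi_m)$.

### 2.2. The Lower Bound

For $a\ge0$, the operator $K_a=(a^2-D^2)^{-1}$ with zero boundary values has kernel
$$
k_a(t,r)=\frac{\sinh\{a\min(t,r)\}\,\sinh\{a(T-\max(t,r))\}}{a\sinh(aT)},
$$
defined by continuity at $a=0$. It is positive definite. Put $\psi_a=\langle\mathbf x,K_a\mathbf x\rangle^{-1}K_a\mathbf x$.

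**Lemma 2.1.** We have
$$
W_{\rm TS}=\min\big\{d\|\psi\|_\gamma^2:\ \psi\in H_0^1,\ \langle\mathbf x,\psi\rangle=I_d\big\},
$$
and the minimizer is $\psi_\gamma$.

*Proof.* For $\phi\in H_0^1$, integration by parts gives $(\phi,K_\gamma f)_\gamma=(\phi,f)$. Hence $\psi-\psi_\gamma$ is $\gamma$-orthogonal to $\psi_\gamma$ for every feasible $\psi$. The same identity gives $\|\psi_\gamma\|_\gamma^2=\operatorname{tr}(\langle\mathbf x,K_\gamma\mathbf x\rangle^{-1})$. ∎

**Theorem 2.2 (Lower bound for PIS).** Let $(S_n,L_n)$ be consistent and nondegenerate at $(A,\mathbf x_0)$, with score $W_n$.

1. Either $W_n/\Delta\to\infty$, or there is $\psi\in H_0^1$ with $s(f,\mathbf x)s(\mathbf x,\mathbf x)^{-1}=\langle f,\psi\rangle$ for all $f\in\mathcal E$, and
$$\liminf_n W_n/\Delta\ \ge\ d\|\psi\|_\gamma^2\ \ge\ W_{\rm TS}.$$
2. If, in addition, $YS_nY'\to s(\mathbf x,\mathbf x)$ in probability, then the bound holds for the actual risk:
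$$\liminf_n E\|\hat A-A\|_F^2/(\sigma^2\Delta)\ge W_{\rm TS}.$$

*Proof.* See Section S1. ∎

For $s(f,g)=(f,g)$, the function $\psi$ would have to be $\Sigma^{-1}\mathbf x$, which does not vanish at $0$. The scores of the methods in [1] therefore exceed $\Delta W_{\rm TS}$ by a factor tending to infinity. This is the boundary effect found by Brunel [4].

### 2.3. An Estimator that Attains the Bound

For $a\ge0$, define
$$
\boldsymbol\phi_i=\Delta\sum_{j}k_a(t_i,t_j)\,\mathbf y_j,\qquad
\hat\Gamma_a=\Delta\sum_i\mathbf y_i\boldsymbol\phi_i',\qquad
\hat A_a=\sum_{i<n}(\mathbf y_{i+1}-\mathbf y_i)\boldsymbol\phi_i'\;\hat\Gamma_a^{-1}. \tag{5}
$$
With $t_0:=0$, this is the estimator (2) for
$$S^a_{ij}=\Delta^2k_a(t_i,t_j),\qquad L^a_{ij}=\Delta\{k_a(t_{i-1},t_j)-k_a(t_i,t_j)\}.$$
It is an instrumental variable estimator with a scalar prefilter, in the spirit of [10, 11]. The kernel factorizes on each side of the diagonal, so (5) takes $O(nd^2+d^3)$ operations.

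**Theorem 2.3 (Attainment).** The method $(S^\gamma,L^\gamma)$ is consistent and nondegenerate, and its score satisfies $W_n/\Delta\to W_{\rm TS}$.

Moreover, let $\hat\gamma=\|\hat A_0\|_F/\sqrt d$. Then $\Delta^{-1/2}(\hat A_{\hat\gamma}-A)$ converges in distribution to a centered Gaussian matrix with mean squared Frobenius norm $\sigma^2W_{\rm TS}$. Also, $d\operatorname{tr}\hat\Gamma_{\hat\gamma}^{-1}\to W_{\rm TS}$ in probability.

*Proof.* See Section S1. ∎

**Remark 1.** The choice $a=0$ corresponds to the direct integral method of [6] with uniform weight. Its loss is unbounded even for $d=1$. For $x(t)=e^{-t}$ we have $K_0x=1-e^{-t}-(1-e^{-T})t/T$. As $T\to\infty$, this gives $\|\psi_0\|_\gamma^2\sim4T/3$, whereas $W_{\rm TS}\to8$ by (4).

## 3. Comparison with the Cramér–Rao Bound

### 3.1. A Common Representation

Both constants are values of a single function. We define it through orthonormal bases of sensitivity functions, following the geometric view of asymptotic variance in [15].

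**Definition 3.1.** For $B\in M_{k\times k}$, let $\mathcal T_B$ be the space of functions $h:[0,T]\to\mathbb R^k$ satisfying
$$Dh=Bh+F\mathbf x\quad\text{for some }F\in M_{k\times d}.$$
Since $\Sigma$ is nonsingular, $F=F(h)$ is unique. For an $L^2$-orthonormal basis $(h_i)$ of $\mathcal T_B$, put
$$J(B)=\sum_i\|F(h_i)\|_F^2 .$$

The derivative of $e^{tA}\mathbf x_0$ with respect to $(\mathbf x_0,A)$ in the direction $(h(0),F)$ is the function $h\in\mathcal T_A$. The Fisher information in that direction is
$$\sigma^{-2}\sum_j|h(t_j)|^2=(\sigma^2\Delta)^{-1}\big(\|h\|^2+o(1)\big).$$
Taking the trace of the $A$-block of the inverse information gives $W_{\rm CR}=J(A)$.

**Lemma 3.1.** We have
$$
J(B)=\min\sum_{j=1}^d\|D\Psi_j+B'\Psi_j\|^2,
$$
where the minimum is over $M_{k\times k}$-valued $\Psi_j\in H_0^1$ with $\int_0^T x_l\Psi_j\,\mathrm dt=\delta_{lj}I_k$ for all $l,j$.

*Proof.* See Section S2. ∎

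Take first $k=1$ and $B=\gamma$. Then take $B=A$ with the feasible choice $\Psi_j=(\psi_\gamma)_jI_d$. Together with Lemma 2.1, this gives
$$
W_{\rm TS}=d\,J(\gamma),\qquad W_{\rm CR}=J(A)\le W_{\rm TS}. \tag{6}
$$
In other words, the best two-stage method pays the price of replacing $A$ by the scalar $\gamma$ in the sensitivity equation.

Let $V=\operatorname{span}(x_1,\dots,x_d)$, and let $\mathbf u=\Sigma^{-1}\mathbf x$ be the dual basis of $V$. The space $\mathcal T_B$ has dimension $k(d+1)$ and contains $V^k$.

**Theorem 3.2 (Explicit form).** Let $Z(t)$ be a $k\times k$ matrix function whose columns form an orthonormal basis of the orthogonal complement of $V^k$ in $\mathcal T_B$. Then
$$
\|Z(T)\|_F^2-\|Z(0)\|_F^2=2\operatorname{tr}B, \tag{7}
$$
and
$$
\begin{aligned}
J(B)={}&\|B\|_F^2\operatorname{tr}\Sigma^{-1}+k\operatorname{tr}(A'\Sigma^{-1}A)\\
&+\tfrac14|\mathbf u(T)-\mathbf u(0)|^2\,\|Z(T)+Z(0)\|_F^2\\
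&+\tfrac14|\mathbf u(T)+\mathbf u(0)|^2\,\|Z(T)-Z(0)\|_F^2 .
\end{aligned} \tag{8}
$$
In particular, $U\le W_{\rm CR}\le W_{\rm TS}$.

*Proof.* See Section S2. ∎

**Remark 2.** Let $\kappa(\Sigma)=\|\Sigma\|_F\|\Sigma^{-1}\|_F$, the population version of the smoothed condition number of [1]. Theorem 3.2 gives
$$W_{\rm CR}\ge\|A\|_F^2\operatorname{tr}\Sigma^{-1}\ge\|A\|_F^2\,\kappa(\Sigma)/\operatorname{tr}\Sigma .$$
That score, although introduced heuristically, thus gives an information bound on the relative estimation error.

### 3.2. Stable Systems Observed for a Long Time

We call $A$ *stable* if all its eigenvalues have negative real part. In this subsection, $\Sigma$, $U$, $W_{\rm CR}$ and $W_{\rm TS}$ denote their limits as $T\to\infty$.

**Theorem 3.3 (Sharp efficiency loss).** For a stable identifiable system, these limits exist and satisfy (4). If $d\ge2$, then
$$
1<\frac{W_{\rm TS}}{W_{\rm CR}}<\frac{2(d+1)}{d+2}.
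$$
Neither constant can be improved, for any $d\ge2$.

*Proof.* We apply (8), noting that $\mathbf u(T)\to0$ and $\mathbf u(0)\to\mathbf q:=\Sigma^{-1}\mathbf x_0$.

For $B=A$, the elements of $\mathcal T_A$ are restrictions of a fixed finite-dimensional space of exponentially decaying functions. Hence $Z(T)\to0$, and (7) gives $\|Z(0)\|_F^2\to2|\operatorname{tr}A|$. This proves the first formula in (4).

For $B=\gamma$, the function $Z$ is the normalized residual of $e^{\gamma(t-T)}$ after projection on $V$. The inner products of this exponential with $\mathbf x$ tend to zero, and its squared norm tends to $1/(2\gamma)$. Hence $Z(0)\to0$ and $Z(T)^2\to2\gamma$. This proves the second formula.

If $d\ge2$, an identifiable $A$ is not a multiple of $I_d$. Therefore $d\gamma>|\operatorname{tr}A|$, and the ratio exceeds one.

For the upper bound, put $m=\operatorname{tr}\Sigma^{-1}$ and $p=|\mathbf q|^2/(2m)$. The Lyapunov equation $A\Sigma+\Sigma A'=-\mathbf x_0\mathbf x_0'$ gives
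$$\operatorname{tr}(\Sigma^{-1}A)=-pm,\qquad \mathbf x_0'\Sigma^{-1}\mathbf x_0=2|\operatorname{tr}A| .$$
The first identity and Cauchy–Schwarz give $U\ge dm(\gamma^2+p^2)$. The second gives
$$|\mathbf q|^2\le2\|\Sigma^{-1}\|_{\rm op}|\operatorname{tr}A|<2m|\operatorname{tr}A|,$$
so $p<|\operatorname{tr}A|$. Since the ratio is decreasing in $U$,
$$
\frac{W_{\rm TS}}{W_{\rm CR}}=\frac{U+2d\gamma pm}{U+2|\operatorname{tr}A|\,pm}
<\frac{d(\gamma+p)^2}{d\gamma^2+(d+2)p^2}\le d\Big(\frac1d+\frac1{d+2}\Big)=\frac{2(d+1)}{d+2}.
$$

The ratio is also at most $d\gamma/|\operatorname{tr}A|$, which tends to one along identifiable systems with $A\to-I_d$. Sharpness of the upper constant follows from Example 1. ∎

**Example 1 (extremal systems).** Let $0<\eta<1$. Let $A$ be lower bidiagonal, with diagonal $(-1,-\eta,\dots,-\eta)$ and all subdiagonal entries equal to $b>0$. Choose $b$ so that $\gamma=1+2/d$, and let $\mathbf x_0=(\delta,1,0,\dots,0)'$.

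As $\delta\to0$, the functions $x_1/\delta,x_2,\dots,x_d$ converge in $L^2(0,\infty)$ to the linearly independent functions
$$e^{-t},\qquad (bt)^le^{-\eta t}/l!\quad(0\le l\le d-2).$$
The system is therefore identifiable for small $\delta>0$, and $\Sigma^{-1}/m\to\mathbf e_1\mathbf e_1'$. Since $A'\mathbf e_1=-\mathbf e_1$, we get $p\to1$ and $U/m\to d(\gamma^2+1)$. Thus
$$
\frac{W_{\rm TS}}{W_{\rm CR}}\to\frac{d(\gamma+1)^2}{d(\gamma^2+1)+2+2(d-1)\eta}.
$$
As $\eta\to0$, the right side tends to $2(d+1)/(d+2)$.

**Example 2 (a two-dimensional system).** Example 2 of [1] uses a symmetric matrix with eigenvalues $-1/2$ and $-6$. Let $w_1,w_2\ne0$ be the coordinates of $\mathbf x_0$ in its orthonormal eigenbasis. With a long window in place of $[0,1]$, formula (4) gives
$$
W_{\rm CR}=\frac{169}{121}\Big(\frac{43.25}{w_1^2}+\frac{2235}{w_2^2}\Big),\qquad
W_{\rm TS}\approx\frac{169}{121}\Big(\frac{45.26}{w_1^2}+\frac{2525}{w_2^2}\Big).
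$$
The best two-stage method loses between 4% and 13%, whatever the initial condition. Both constants diverge as $w_2\to0$, so the difficulty at small $w_2$ belongs to the system.

### 3.3. Arbitrary Systems and High Dimensions

We now drop stability and fix $T<\infty$. For $d=1$, Lemma 3.1 gives $W_{\rm TS}=W_{\rm CR}$. For $d\ge2$, the comparison is governed by the positive dimensionless number
$$\nu=\gamma T/d=T\|A\|_F/d^{3/2}.$$

**Theorem 3.4 (Dimension-free comparison).** For every $d\ge2$, every $T>0$ and every identifiable $(A,\mathbf x_0)$,
$$
W_{\rm CR}\le W_{\rm TS}\le800\,W_{\rm CR}.
$$
Moreover, with $\beta=1+4\nu^{-1/2}+8\nu^{-1}$,
$$
W_{\rm TS}\le\Big(1+\beta^2+\beta\sqrt{\beta^2-1}\Big)U \tag{9}
$$
and
$$
W_{\rm CR}\ge\big(1-6\nu^{2/3}\big)W_{\rm TS}. \tag{10}
$$

*Proof.* See Sections S3 and S4. ∎

Since $U\le W_{\rm CR}$, the ratio $W_{\rm TS}/W_{\rm CR}$ is at most $2+o(1)$ as $\nu\to\infty$, uniformly over systems and dimensions. By Theorem 3.3, the constant 2 cannot be lowered.

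**Remark 3.** Suppose that $A$ has i.i.d. standard normal entries, as in the high-dimensional experiment of [1], and that $\mathbf x_0\ne0$ is independent of $A$. The system is almost surely identifiable, and $\nu\sqrt d\to T$ in probability. For fixed $T$, (10) gives $W_{\rm TS}/W_{\rm CR}=1+O_P(d^{-1/3})$. This compares the two limiting constants. It does not say how large $n$ must be before either is approached.

## 4. Conclusions

Under dense sampling with i.i.d. Gaussian errors, the score of Qiu et al. can be lowered by an unbounded factor through the choice of smoother. Within the consistent, nondegenerate two-stage methods it can be lowered exactly to $\Delta W_{\rm TS}$, and the estimator (5) does so. The Cramér–Rao bound is smaller by at most an absolute constant. Hence $d\operatorname{tr}\hat\Gamma_{\hat\gamma}^{-1}$ estimates $W_{\rm CR}$ up to that constant, using only inverses of $d\times d$ matrices and no ODE solver.

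The constant 800 has not been optimized. The best constant valid for all finite windows lies between 2 and 800, and we have not determined it. Finite-sample versions, and versions with prior constraints on $A$, are also left open.

# Supplementary Text

## S1. Proofs for Section 2

**Proof of Theorem 2.2.** *Part 1.* Define the row-vector functional $\ell(f)=s(f,\mathbf x)s(\mathbf x,\mathbf x)^{-1}$ on $\mathcal E$. Since $D\mathbf x=A\mathbf x$, consistency gives $(XL_n-AXS_n)[f]'\to0$. Therefore
$$\mathcal L_n(\mathbf e_i[f])\to\mathbf e_i\,\ell(Df)-A\mathbf e_i\,\ell(f).$$

The score $W_n$ is the squared Hilbert–Schmidt norm of $\mathcal L_n$. If $f_1,\dots,f_m\in\mathcal E$ are orthonormal, the Gram matrix of the matrices $\sqrt\Delta\,\mathbf e_i[f_l]$ tends to the identity. With $\alpha=\operatorname{tr}A/d$, it follows that
$$
\begin{aligned}
\liminf_n\frac{W_n}\Delta&\ge\sum_{i,l}\|\mathbf e_i\ell(Df_l)-A\mathbf e_i\ell(f_l)\|_F^2\\
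&=d\sum_l\Big\{|\ell(Df_l-\alpha f_l)|^2+(\gamma^2-\alpha^2)|\ell(f_l)|^2\Big\}.
\end{aligned}\tag{S.1}
$$

Suppose that the left side is finite. Since $\gamma^2\ge\alpha^2$, the case $m=1$ shows that $\ell\circ(D-\alpha)$ is $L^2$-bounded. Every $f\in\mathcal E$ equals $(D-\alpha)g$, where
$$g(t)=\int_0^te^{\alpha(t-r)}f(r)\,\mathrm dr\in\mathcal E,\qquad \|g\|\le Te^{|\alpha|T}\|f\|.$$
Hence $\ell$ and $\ell\circ D$ are both bounded. There are thus $\psi,\chi\in L^2$ with $\ell(f)=\langle f,\psi\rangle$ and $\langle Df,\psi\rangle=-\langle f,\chi\rangle$.

Polynomials are dense in $H^1$, so the last identity holds for all $f\in H^1$. It forces $D\psi=\chi$ and $\psi(0)=\psi(T)=0$. By the definition of $\ell$, we also have $\langle\mathbf x,\psi\rangle=I_d$.

Now let $f_l$ run through the orthonormal polynomials in (S.1). By Parseval's identity, the right side converges to
$$d\|D\psi+\alpha\psi\|^2+d(\gamma^2-\alpha^2)\|\psi\|^2=d\|\psi\|_\gamma^2 .$$
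Lemma 2.1 completes Part 1.

*Part 2.* Put
$$\Xi_n=\Delta^{-1/2}(YL_nY'-AYS_nY')(XS_nX')^{-1}.$$
Its entries are polynomials of degree at most two in $\boldsymbol\epsilon$. Its linear part is $\Delta^{-1/2}\mathcal L_n(\boldsymbol\epsilon)$, which is orthogonal to the constant and quadratic parts. Thus $E\|\Xi_n\|_F^2\ge\sigma^2W_n/\Delta$.

Consider a subsequence along which $E\|\hat A-A\|_F^2/\Delta$ has a finite limit $c$. Along a further subsequence, $\Delta^{-1/2}(\hat A-A)$ converges in distribution to some $\Xi$, and $E\|\Xi\|_F^2\le c$. Since $YS_nY'(XS_nX')^{-1}\to I_d$ in probability, $\Xi_n$ has the same limit.

A Gaussian polynomial $\xi$ of degree at most two satisfies $E\xi^4\le81(E\xi^2)^2$ by hypercontractivity [16, Chapter 5]. By the Paley–Zygmund inequality, a tight sequence of such polynomials has bounded second moments, and hence bounded fourth moments. So $E\|\Xi_n\|_F^2\to E\|\Xi\|_F^2$, and Part 1 gives $c\ge\sigma^2W_{\rm TS}$. ∎

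**Proof of Theorem 2.3.** Riemann sums in (5) show that $(S^a,L^a)$ is consistent with $s(f,g)=(f,K_ag)$. This form is positive definite, so the method is nondegenerate.

The kernel is Lipschitz and vanishes at the endpoints, so all entries of $S^a$ and $L^a$ are $O(\Delta^2)$. The $j$th column of $R=XL^a-AXS^a$ is
$$\Delta\sum_{i<n}\{\mathbf x(t_{i+1})-\mathbf x(t_i)-\Delta A\mathbf x(t_i)\}\,k_a(t_i,t_j)=O(\Delta^2).$$
Write $(\hat A_a-A)\hat\Gamma_a=M(a)$, where
$$
M(a)=RX'+R\boldsymbol\epsilon'+(\boldsymbol\epsilon L^a\boldsymbol\epsilon'-A\boldsymbol\epsilon S^a\boldsymbol\epsilon')+(\boldsymbol\epsilon L^aX'-A\boldsymbol\epsilon S^aX').
$$
The first three terms have mean square $O(\Delta^2)$. Up to an error of mean square $o(\Delta)$, the last term equals
$$-\Delta\sum_i\big\{\boldsymbol\epsilon_i\,(DK_a\mathbf x)(t_i)'+A\boldsymbol\epsilon_i\,(K_a\mathbf x)(t_i)'\big\}.$$

Both $XS^aX'$ and, in probability, $\hat\Gamma_a$ converge to $\langle\mathbf x,K_a\mathbf x\rangle$. Since $(D\psi_a,\psi_a)=0$, we obtain
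$$W_n/\Delta\to d\|D\psi_a\|^2+\|A\|_F^2\|\psi_a\|^2=d\|\psi_a\|_\gamma^2 .$$
We also obtain a centered Gaussian limit for $\Delta^{-1/2}(\hat A_a-A)$, with mean squared norm $\sigma^2d\|\psi_a\|_\gamma^2$. The case $a=\gamma$ proves the first assertion. The case $a=0$ shows that $\hat\gamma\to\gamma$ in probability.

The kernel $\partial_ak_a$ is also Lipschitz and vanishes at the endpoints, uniformly for $a\in[0,\gamma+1]$. The same estimates give $E\|\partial_aM(a)\|_F^2=O(\Delta)$ on that interval. With probability tending to one,
$$
\|M(\hat\gamma)-M(\gamma)\|_F^2\le|\hat\gamma-\gamma|\int_0^{\gamma+1}\|\partial_aM(a)\|_F^2\,\mathrm da=o_P(\Delta).
$$
On the same interval, $\|\partial_a\hat\Gamma_a\|_F$ is at most a constant times $(\Delta\sum_i|\mathbf y_i|)^2=O_P(1)$. So $\hat\Gamma_{\hat\gamma}-\hat\Gamma_\gamma\to0$ in probability, and the remaining assertions follow. ∎

## S2. Proof of the Representation

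**Proof of Lemma 3.1.** By definition, $J(B)$ is the sum over $i,j$ of the squared norms of the functionals $h\mapsto F(h)_{ij}$ on $\mathcal T_B$.

For an $\mathbb R^k$-valued $\phi\in H^1$ with $\phi(0)=0$, and for $h\in\mathcal T_B$, integration by parts gives
$$
-(D\phi+B'\phi,\,h)=\operatorname{tr}\big(F(h)'\langle\phi,\mathbf x\rangle\big)-\phi(T)'h(T). \tag{S.2}
$$
If $\phi\in H_0^1$ and $\langle\phi,\mathbf x\rangle=\mathbf e_i\mathbf e_j'$, the functional $F(h)_{ij}$ therefore has norm at most $\|D\phi+B'\phi\|$.

Conversely, let $g\in\mathcal T_B$ represent this functional. Solve $D\phi+B'\phi=-g$ with $\phi(0)=0$. Taking $F(h)=0$ in (S.2) gives $\phi(T)=0$. Taking $F(h)$ arbitrary then gives $\langle\phi,\mathbf x\rangle=\mathbf e_i\mathbf e_j'$. So the bound is attained.

Regard $\phi$ as the $i$th column of $\Psi_j$ and sum over $i,j$. ∎

**Proof of Theorem 3.2.** For $h=G\mathbf x\in V^k$ we have $F(h)=GA-BG$. The choices $G=\mathbf e_i\mathbf e_j'\Sigma^{-1/2}$ give an orthonormal basis of $V^k$. Their contribution to $J(B)$ is
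$$
\|B\|_F^2\operatorname{tr}\Sigma^{-1}+k\operatorname{tr}(A'\Sigma^{-1}A)-2\operatorname{tr}B\,\operatorname{tr}(\Sigma^{-1}A). \tag{S.3}
$$

Let $\mathcal Z$ be the orthogonal complement of $V^k$ in $\mathcal T_B$. It consists of the elements whose coordinates are all orthogonal to $V$. The map $h\mapsto Bh$ therefore preserves $\mathcal T_B$, $V^k$ and $\mathcal Z$.

In the coordinates $(h(0),F(h))$, this map is left multiplication by $B$, so its trace on $\mathcal T_B$ is $(d+1)\operatorname{tr}B$. Its trace on $V^k$ is $d\operatorname{tr}B$. Hence its trace on $\mathcal Z$ is $\operatorname{tr}B$. For $z\in\mathcal Z$,
$$|z(T)|^2-|z(0)|^2=2(Dz,z)=2(Bz,z).$$
Summing over the columns of $Z$ proves (7).

The coordinates of $\mathbf u$ and $D\mathbf u$ lie in $V$. So for $z\in\mathcal Z$,
$$F(z)=\langle Dz-Bz,\mathbf u\rangle=z(T)\mathbf u(T)'-z(0)\mathbf u(0)'.$$
With $z_\pm=z(T)\pm z(0)$ and $\mathbf u_\pm=\mathbf u(T)\pm\mathbf u(0)$, this equals $\frac12(z_+\mathbf u_-'+z_-\mathbf u_+')$.

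Square and sum over the columns of $Z$. We get the last two terms of (8), together with the cross term
$$
\tfrac12\big(\|Z(T)\|_F^2-\|Z(0)\|_F^2\big)\big(|\mathbf u(T)|^2-|\mathbf u(0)|^2\big)=2\operatorname{tr}B\,\operatorname{tr}(\Sigma^{-1}A).
$$
Here we used (7) and $\langle D\mathbf u,\mathbf u\rangle=\Sigma^{-1}A$. The cross term cancels the last term of (S.3). ∎

## S3. Three Inequalities

The first inequality controls the boundary values in (8). It involves the adjoint of differentiation, because this is the operator that appears in $U$.

**Lemma S1.** Let $\mathcal V$ be an $m$-dimensional space of smooth real functions on $[0,T]$ that is closed under $D$. Let $D^*$ be the adjoint of $D$ within $\mathcal V$. For $f\in\mathcal V$ and $p=2\|f\|\,\|D^*f\|$,
$$
f(0)^2+f(T)^2\le p+4\sqrt{mp/T}\,\|f\|+\frac{8m}T\|f\|^2 .
$$

*Proof.* Let $r_0,r_T\in\mathcal V$ represent evaluation at $0$ and at $T$. Put $a=f(T)$, $b=f(0)$ and $w(t)=2t-T$. Integration by parts gives
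$$
Df+D^*f=a\,r_T-b\,r_0,\qquad 2(wf,Df)=T(a^2+b^2)-2\|f\|^2. \tag{S.4}
$$

Sum the second identity over an orthonormal basis of $\mathcal V$. Let $G$ be the compression to $\mathcal V$ of multiplication by $w$, which is symmetric. The left side sums to
$$\operatorname{tr}\big(G(D+D^*)\big)=(wr_T,r_T)-(wr_0,r_0).$$
The right side sums to $T(\|r_T\|^2+\|r_0\|^2)-2m$. Therefore
$$
\int_0^T\big\{(T-t)\,r_T^2+t\,r_0^2\big\}\,\mathrm dt=m. \tag{S.5}
$$

Next, substitute the first identity of (S.4) into the second, and use
$$(wf,r_T)=Ta-2\big((T-t)f,r_T\big),\qquad (wf,r_0)=-Tb+2(tf,r_0).$$
The result is
$$
T(a^2+b^2)=-2\|f\|^2+2(wf,D^*f)+4\int_0^Tf\,\{a(T-t)r_T+b\,t\,r_0\}\,\mathrm dt .
$$
By Cauchy–Schwarz and (S.5), the right side is at most $Tp+4\sqrt{mT}\max(|a|,|b|)\,\|f\|$.

Put $y=a^2+b^2-p$ and $c=8m\|f\|^2/T$. Since $|a^2-b^2|=2|(f,D^*f)|\le p$, we have $2\max(a^2,b^2)\le y+2p$. Thus $y\le\sqrt{c(y+2p)}$, which implies $y\le c+\sqrt{2cp}$. ∎

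Let $P$ be the orthogonal projection onto $V$, applied entrywise, and let $P^\perp=1-P$. The next lemma is an estimate of Müntz–Jackson type [17]. Its proof uses the classical device of counting zeros of a Laplace transform.

**Lemma S2.** If $d\ge2$, then $\|P^\perp\phi\|\le(T/d)\,\|\phi\|_\gamma$ for every $\phi\in H_0^1$.

*Proof.* It suffices to treat scalar $\phi$. Let $h\perp V$ with $\|h\|=1$, and put
$$\hat h(z)=\int_0^Th(t)e^{z(t-T/2)}\,\mathrm dt,\qquad\text{so that}\quad|\hat h(z)|\le\sqrt T\,e^{T|\operatorname{Re}z|/2}.$$
By the Cayley–Hamilton theorem and a dimension count, $V$ is the kernel of $\chi_A(D)$, where $\chi_A$ is the characteristic polynomial of $A$. Hence $\hat h$ vanishes at the eigenvalues $\lambda_1,\dots,\lambda_d$, with their multiplicities.

For real $\omega$, Jensen's formula on the circle of radius $R$ about $i\omega$ gives
$$|\hat h(i\omega)|\le\sqrt T\,e^{TR/\pi}R^{-d}\prod_l|i\omega-\lambda_l| .$$
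Eigenvalues outside the circle only enlarge the right side. We have $\sum_l\operatorname{Im}\lambda_l=0$, and $\sum_l|\lambda_l|^2\le d\gamma^2$ by Schur's inequality. The arithmetic–geometric mean inequality then gives $\prod_l|i\omega-\lambda_l|^2\le(\omega^2+\gamma^2)^d$. With $R=\pi d/T$, we obtain
$$|\hat h(i\omega)|^2\le T\xi^d,\qquad\text{where}\quad \xi=\frac{\omega^2+\gamma^2}{\Omega^2},\quad\Omega=\frac{\pi d}{eT}.$$

The set where $\xi<1$ has length at most $2\Omega$. By Plancherel's theorem,
$$
\frac1{2\pi}\int\frac{|\hat h(i\omega)|^2}{\xi}\,\mathrm d\omega\le1+\frac{T\Omega}\pi\max_{0\le\xi\le1}(1-\xi)\xi^{d-1}\le1+\frac1{2e}.
$$
Extend $\phi$ by zero and apply Cauchy–Schwarz to the Fourier transforms:
$$(\phi,h)^2\le\Big(1+\frac1{2e}\Big)\frac{e^2}{\pi^2}\,\frac{T^2}{d^2}\,\|\phi\|_\gamma^2\le\frac{T^2}{d^2}\|\phi\|_\gamma^2 .$$
Taking the supremum over $h$ proves the lemma. ∎

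The operator norm of $A$ can be as large as $\sqrt d\,\gamma$. The last lemma avoids this loss. It adds a trace estimate to Rota's similarity construction [18].

**Lemma S3.** Let $\gamma>0$ and $c>1$. There are $m\le d$, $C\in M_{m\times d}$ and $B\in M_{m\times m}$ such that
$$
CA'=BC,\qquad\|C\|_{\rm op}\le1,\qquad\|B\|_{\rm op}\le c\gamma,\qquad\|C\|_F^2\ge d(1-c^{-2}).
$$

*Proof.* Rescale $A$ so that $c\gamma=1$. Let the columns of $Q\in M_{d\times m}$ be an orthonormal basis of the invariant subspace of $A$ belonging to the eigenvalues of modulus less than one. Write $AQ=QA_1$.

The other $d-m$ eigenvalues have modulus at least one. Block triangularization and Schur's inequality therefore give
$$d/c^2=\|A\|_F^2\ge\|A_1\|_F^2+d-m. \tag{S.6}$$
In particular $m\ge1$. Define
$$H=\sum_{l\ge0}(A_1')^lA_1^l,\qquad C=H^{-1/2}Q',\qquad B=H^{-1/2}A_1'H^{1/2}.$$
Then $CA'=BC$. From $H=I+A_1'HA_1$ we get $H\succeq I$ and $BB'=I-H^{-1}$. This proves both operator norm bounds.

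Finally, $\det(I+B'HB)=\det(I+HBB')=\det H$. The matrix $(I+B'HB)H^{-1}$ thus has positive eigenvalues with product one, and so
$$
m\le\operatorname{tr}\big((I+B'HB)H^{-1}\big)=\|C\|_F^2+\|A_1\|_F^2 .
$$
Combining this with (S.6) gives the last claim. ∎

## S4. Proof of Theorem 3.4

The inequality $W_{\rm CR}\le W_{\rm TS}$ is (6). We prove the rest in four steps.

**Step 1: proof of (9).** Within $V$ we have $D^*\mathbf u=A'\mathbf u$, because $(Dx_l,u_j)=A_{lj}$. Consequently
$$U/d=\sum_j\mu_j,\qquad\mu_j=\gamma^2\|u_j\|^2+\|D^*u_j\|^2 .$$
Apply Lemma S1 to $f=u_j$ with $m=d$, and use $\gamma p\le\mu_j$ and $\gamma^2\|u_j\|^2\le\mu_j$. Summing over $j$ gives
$$
\gamma\big(|\mathbf u(0)|^2+|\mathbf u(T)|^2\big)\le\beta\,U/d. \tag{S.7}
$$

Let $Z$ be the scalar function of Theorem 3.2 for $B=\gamma$. The space $\mathcal T_\gamma$ is closed under $D$ and has dimension $d+1\le2d$. Within it $D^*Z=\gamma Z$, since $(D-\gamma)\mathcal T_\gamma\subset V$ and $Z\perp V$. Lemma S1 gives $Z(0)^2+Z(T)^2\le2\gamma\beta$.

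By (7), $Z(T)^2-Z(0)^2=2\gamma$. Hence $2|Z(0)Z(T)|\le2\gamma\sqrt{\beta^2-1}$, and
$$(Z(T)\pm Z(0))^2\le2\gamma\big(\beta+\sqrt{\beta^2-1}\big).$$
Substituting this and (S.7) into (8), with $W_{\rm TS}=dJ(\gamma)$, proves (9).

**Step 2: compression of the efficient test functions.** Let $\Psi=(\Psi_j)_j$ attain the minimum in Lemma 3.1 for the matrix $A$. Put $\mathcal G=D\Psi+A'\Psi$, so that $W_{\rm CR}=\|\mathcal G\|^2$. Norms of such families include the sum over $j$.

The moment constraints and integration by parts give
$$P\Psi_j=u_jI_d,\qquad PD\Psi_j=-(A'\mathbf u)_jI_d. \tag{S.8}$$
With $r=\|P^\perp\mathcal G\|$, it follows that
$$
W_{\rm CR}=U-2\operatorname{tr}A\,\operatorname{tr}(\Sigma^{-1}A)+r^2 . \tag{S.9}
$$

For $c>1$, take $C$ and $B$ from Lemma S3, and set
$$\theta=\|C\|_F^2/d\in[1-c^{-2},1],\qquad\Phi=C\Psi,\qquad N=\|\Phi\|_\gamma,\qquad y=\|P^\perp D\Phi\|\le N.$$
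We claim that
$$
N^2\ge\theta W_{\rm TS},\qquad (1-\nu^2)N^2\le\theta U+y^2,\qquad r\ge y-c\nu N. \tag{S.10}
$$

For the first inequality, the $(a,b)$ entries of $\Phi_1,\dots,\Phi_d$ form a vector function $\phi\in H_0^1$ with $\langle\mathbf x,\phi\rangle=C_{ab}I_d$. Lemma 2.1 gives $\|\phi\|_\gamma^2\ge C_{ab}^2W_{\rm TS}/d$. Now sum over $a,b$.

For the second, (S.8) gives $N^2=\theta U+y^2+\gamma^2\|P^\perp\Phi\|^2$. Lemma S2 gives $\gamma\|P^\perp\Phi\|\le\nu N$.

For the third,
$$r\ge\|CP^\perp\mathcal G\|=\|P^\perp D\Phi+BP^\perp\Phi\|\ge y-c\gamma\|P^\perp\Phi\|\ge y-c\nu N .$$

**Step 3: the absolute constant.** If $\nu\ge0.6$, then $\beta<19.5$. By (9),
$$W_{\rm TS}\le(1+2\beta^2)U\le762\,W_{\rm CR}.$$

If $\nu\le0.6$, take $c=1.1$. By (S.10),
$$
0.14\sqrt{\theta W_{\rm TS}}\le\big(\sqrt{1-\nu^2}-c\nu\big)N\le\sqrt{\theta U}+r\le(1+\sqrt\theta)\sqrt{W_{\rm CR}} .
$$
Since $\theta^{-1/2}<2.41$, this gives $W_{\rm TS}\le(3.41/0.14)^2\,W_{\rm CR}\le600\,W_{\rm CR}$.

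**Step 4: proof of (10).** We may assume $6\nu^{2/3}<1$. Take $c=\nu^{-1/3}>1$, so that $1-\nu^2-2c\nu>0$.

The third inequality of (S.10) gives $r^2\ge y^2-2c\nu Ny$. When $y<c\nu N$, this holds because the right side is nonpositive. Using $y\le N$ and the other two inequalities, we get
$$
r^2\ge(1-\nu^2-2c\nu)N^2-\theta U\ge(1-\nu^2-2c\nu-c^{-2})W_{\rm TS}-U. \tag{S.11}
$$

It remains to bound the middle term of (S.9). We have $P\psi_\gamma=\mathbf u$, $PD\psi_\gamma=-A'\mathbf u$ and $(\psi_\gamma,D\psi_\gamma)=0$. By Lemma S2,
$$
|\operatorname{tr}(\Sigma^{-1}A)|=|(P^\perp\psi_\gamma,P^\perp D\psi_\gamma)|\le\frac Td\|\psi_\gamma\|_\gamma^2=\frac T{d^2}W_{\rm TS}.
$$
Since $|\operatorname{tr}A|\le d\gamma$, the middle term is at most $2\nu W_{\rm TS}$ in absolute value. Combining (S.9) and (S.11),
$$
W_{\rm CR}\ge\big(1-3\nu^{2/3}-2\nu-\nu^2\big)W_{\rm TS}\ge\big(1-6\nu^{2/3}\big)W_{\rm TS}.\qquad∎
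$$
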